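# Robust Web Extraction over Many Revisions: Near-Optimal Wrappers for the Iterated Tree-Edit Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wrapper is built on one version of a web page and used after many revisions that it never sees. The probabilistic tree-edit model of Dalvi, Bohannon and Sha describes a single revision, and the known optimal wrappers are likewise built for a single application of a change model. In this paper, we study extraction after $h$ revisions. For every page and every known model, we construct a randomized wrapper whose robustness is within $\varepsilon$ of the best achievable by any method. For fixed $h$ and a fixed stopping probability for insertions, it runs in time polynomial in the input size and $1/\varepsilon$. For a fixed model in which nodes have finite expected lifetimes and an inserted node makes fewer than two insertions on average, one polynomial covers all $h$.

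The algorithm inverts a simulator of the model, using the fact that few bits of information pass between a part of the page and its surroundings. For fixed $h$ and stopping probability, it also approximates the $h$-step transformation probability in polynomial time, with high probability over the future page. The restriction to likely pages is necessary: when the edit probabilities are part of the input, worst-case approximation is NP-hard already for $h=3$.

## 1. INTRODUCTION

Consider a catalog page on which a user has marked the node that holds a price. In one revision, the site wraps the price and its neighbors in a `div`. In the next, it removes an enclosing `table` and adds a second price inside the `div`. In a third, it removes the `div` and regroups the remaining nodes. A crawler then returns and must find the marked node from the first and last versions alone.

Dalvi, Bohannon and Sha [4] made such questions precise. They model a revision as a random collection of node deletions, relabelings and insertions, and measure a wrapper by the probability that it still works afterwards. They use this measure to choose among candidate XPaths. Parameswaran et al. [13] went further and constructed the most robust wrapper outright, by dynamic programming over one application of the change model.

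**The Problem of Many Revisions.** The purpose of robustness is a long wrapper lifetime, which is a question about the iterated model. Iteration changes the problem. Nodes can appear and vanish between the two observed versions. While they exist, they determine which other insertions are possible and how likely those are. The probability of an alignment becomes a sum over hidden intermediate trees, and we show that this sum is NP-hard to approximate.

**Our Approach: Inverting a Simulator.** Robustness is an average over future pages, so worst-case hardness does not rule out a near-optimal wrapper. We distribute the random choices of the model along the page. With high probability, the future of each part is then determined by its own choices and a short record of events at its boundary. We prove that any simulator with this property can be inverted efficiently on average. No assumption is made on the original page: it may be deep, wide or highly repetitive.

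**Contributions.** Our results are the following.

1. We give a polynomial-time wrapper within $\varepsilon$ of optimal robustness, for any fixed horizon and stopping probability. For a fixed *moderate* model (Section 3), the polynomial does not depend on the horizon. Moderate models include ones under which pages grow exponentially (Theorem 1).
2. For fixed horizon and stopping probability, we approximate transformation probabilities to any relative error, on all but a small probability mass of future pages (Theorem 2).
3. We prove the general inversion theorem behind both results (Theorem 3).
4. For a fixed alphabet, bounded gaps between snapshots and a lower bound on the stopping probability, we learn the distribution of future pages in polynomial time from an archive generated by the model (Theorem 4).
5. We show that, with edit probabilities in the input, the worst-case versions of the first two problems are NP-hard at horizon three (Theorem 5).

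These are complexity results. The polynomials have high degree, and we report no experiments.

**Outline.** Sections 2 and 3 define the problem and state the main theorems. Section 4 gives the inversion algorithm, and Section 5 applies it to tree edits. We treat learning in Section 6 and hardness in Section 7. Section 8 discusses related work and Section 9 concludes.

## 2. EXTRACTION FRAMEWORK

**Pages.** A page is an ordered forest with labels from a finite set $\Sigma$, placed under a permanent unlabeled root. Its size counts the root. We identify a page with its string of opening and closing tags, and keep labels on opening tags only. A *gap* is the place between two consecutive tags. It belongs to the lowest node enclosing it, so a node with $k$ children has $k+1$ gaps.

**Extraction Task.** We are given a page $S$, a non-root target node $d$, a change model $\theta$ and a horizon $h\ge1$. After $h$ rounds of the model, $S$ has become a page $T$. The correct *answer* is the node of $T$ that $d$ has become, or $\bot$ if $d$ was deleted. Let $P(T,v)$ be the probability of page $T$ with answer $v$. The *transformation probability* is
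$$P(T)=\mathbf P^h_\theta(T\mid S)=\sum_vP(T,v).$$

**Robustness.** A wrapper $W$ is any map, possibly randomized, from pages to answers. Its robustness and the optimal robustness are
$$Rob(W)=\sum_T\mathbf E\,P(T,W(T)),\qquad OPT=\sum_T\max_vP(T,v).$$
No XPath and no program, whatever its running time, has robustness above $OPT$. Our wrapper is a program that stores $S$.

## 3. CHANGE MODEL

We use the transducer of [4], with parameters $\theta=(p_{stop},p_{del},p_{ins},p_{sub})$. Write $p=p_{stop}\in(0,1)$ and $q=1-p$. Unfolding its recursive definition, one *round* has two phases.

1. **Deletion.** Independently, each non-root node with label $l$ is deleted with probability $p_{del}(l)$, and its children take its place. Otherwise it receives label $l'$ with probability $p_{sub}(l,l')$.
2. **Insertion.** Independently, the root and each surviving node repeat the following until they stop. With probability $p$, stop. Otherwise create a child with label drawn from $p_{ins}$, which adopts a uniformly chosen run of consecutive current children. With $k$ children there are $\binom{k+2}{2}$ runs, counting one empty run per gap.

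EXAMPLE 1. One round can turn the empty forest into two leaves $a,b$ by inserting them in either order. The total probability is $2pq^2p_{ins}(a)p_{ins}(b)/3$. Recurrence (4) of [4] always removes the rightmost inserted root and, read literally, counts only one order. We work with the process itself and do not use that recurrence, even for $h=1$.

Let $\tau(l)$ be the expected number of deletion phases that a node now labeled $l$ will survive. The expected number of insertions made by an inserted node during its life is
$$\rho=\frac qp\sum_lp_{ins}(l)\,\tau(l).$$
We call $\theta$ *moderate* if every $\tau(l)$ is finite and $\rho<2$. At $\rho=1$, inserted nodes just replace themselves on average. For $\rho>1$, the expected page size grows exponentially.

Algorithms receive $\theta$ as rational numbers of total bit length $\langle\theta\rangle$. Throughout, $\varepsilon,\delta\in(0,1)$.

THEOREM 1. *There is a randomized wrapper $W$ that, given $\theta,h,S,d$ and $\varepsilon$, satisfies $Rob(W)\ge OPT-\varepsilon$. On every page $T$, its expected running time is*
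$$(2|S|/\varepsilon)^{c}\cdot\mathrm{poly}(\langle\theta\rangle,|T|,\log 2h).$$
*(i) For every model, $c$ can be chosen to depend only on $h$ and a lower bound on $p_{stop}$.*

*(ii) For a moderate model, $c$ can be chosen to depend only on $\theta$.*

THEOREM 2. *There is a randomized estimator $\hat P(T)\ge0$ with $\mathbf E\hat P(T)\le P(T)$ for every $T$. With probability at least $1-\delta$ over its coins and over $T\sim\mathbf P^h_\theta(\cdot\mid S)$,*
$$|\hat P(T)-P(T)|\le\varepsilon P(T).$$
*On every $T$, its expected running time is $(2^h|S|/\varepsilon\delta)^c\cdot\mathrm{poly}(\langle\theta\rangle,|T|)$, with $c$ as in (i) or (ii).*

Both theorems are proved in Section 5.4.

## 4. INVERTING A SIMULATOR

This section does not depend on the tree-edit model. There are $m\ge2$ *slots*, and slot $i$ has a *seed* $\omega_i$. The seeds are independent uniform bit strings of a fixed length.

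A *simulator* is a deterministic program that, on seeds $\omega$, either aborts or writes a symbol $Y_i(\omega)\in\Gamma\cup\{\text{blank}\}$ in every slot and reports an answer. Its *output* is the string of non-blank symbols, so an observer does not know which slot wrote which symbol. Let $Q(T,v)$ be the probability of a non-aborting run with output $T$ and answer $v$, and let $Q(T)=\sum_vQ(T,v)$.

We are also given a recursive division of the interval of slots into two subintervals, down to single slots. Its fewer than $2m$ intervals are called *pieces*. A piece is *proper* if it is not the whole interval. For a set $R$ of slots and seeds $x$ on $R$, let
$$\mathrm{List}_R(x)=\{Y_R(\omega):\omega_R=x\text{ and }\omega\text{ does not abort}\}.$$
For an integer $M>|\Gamma|$, the simulator is *$M$-separable* if, for all $x$:

- **(a)** $|\mathrm{List}_R(x)|\le M$ when $R$ is a proper piece;
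- **(b)** $|\mathrm{List}_R(x)|\le M^k$ when $R$ is the complement of $k\ge1$ disjoint proper pieces.

THEOREM 3. *Given an $M$-separable simulator, $\eta\in(0,1)$ and a string $T$, Algorithm 1 returns nonnegative estimates with $\mathbf E\hat Q(T,v)\le Q(T,v)$ and*
$$\sum_T\mathbf E\min\Big\{Q(T),\ \max_v|\hat Q(T,v)-Q(T,v)|\Big\}\le3\eta.\tag{1}$$
*Its expected time is polynomial in $m$, $M$, $1/\eta$, $|T|$, the seed length and the worst-case cost of one simulation.*

### 4.1 The Algorithm

If $|T|>m$, we return zero. Otherwise set
$$L=\lceil2mM/\eta\rceil,\qquad K=\lceil2m(m+1)^2/\eta\rceil,\qquad N=\lceil4mKLM/\eta^2\rceil.$$
Draw $L$ independent seed vectors $\xi^1,\dots,\xi^L$, called *backgrounds*. For a piece $A$ and seeds $x$ on $A$, run the simulator with $x$ on $A$ and each background in turn outside $A$. Let $\Lambda_A(x)$ be the set of values of $Y_A$ in the non-aborting runs. It has at most $L$ elements.

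An *item* of $A$ is a pair $u=(x,y)$ of seeds and symbols on $A$ such that $y_B\in\Lambda_B(x_B)$ for every piece $B\subseteq A$. This can be tested by simulation. The *weight* $w(u)$ is the probability of $x$, and the *string* of $u$ is $y$ with blanks removed. The items of $A$ with string $t$ form the *cell* $(A,t)$.

**Algorithm 1** INVERT SIMULATOR

**Input:** a string $T$. **Output:** estimates $\hat Q(T,v)$.

1. Draw the backgrounds.
2. For each single slot $A$ and each symbol $y$ that is blank or occurs in $T$, draw $N$ fresh seeds $x$. Whenever $(x,y)$ is an item, add $1/N$ to its mass $\mu_A(x,y)$.
3. Process the other pieces bottom-up. If $A$ divides into $B$ and $C$:
   - *Merge.* Set $\tilde\mu_A(u)=\mu_B(u_B)\,\mu_C(u_C)$ for each item $u$ of $A$ whose string is a substring of $T$.
   - *Resample, if $A$ is proper.* In each cell of total mass $\tilde Z>0$, draw $N$ independent items with probabilities $\tilde\mu_A/\tilde Z$. Each draw adds $\tilde Z/N$ to the mass $\mu_A$ of the item drawn.
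4. Return as $\hat Q(T,v)$ the $\tilde\mu$-mass of the items of the whole interval that have string $T$ and answer $v$.

Only items of positive mass are stored. There are at most $2m(m+1)^2$ cells, and each keeps at most $N$ items after resampling. Masses in $A$ are multiples of $N^{1-2|A|}$ and are at most $(m+1)^{|A|}$, so they have polynomial bit length. This gives the time bound.

### 4.2 Analysis

PROOF OF THEOREM 3. We bound the bias and then the variance.

**Bias.** The items of the whole interval correspond one-to-one to the set $\mathcal G$ of non-aborting $\omega$ with $Y_A(\omega)\in\Lambda_A(\omega_A)$ for all pieces $A$.

Fix $A$ and $\omega_A=x$. Suppose that a non-aborting run with $Y_A=y$ has conditional probability $\pi$. The probability that this happens while $y\notin\Lambda_A(x)$ is $\pi(1-\pi)^L\le1/L$. By (a), the non-aborting runs outside $\mathcal G$ therefore have expected total probability at most $2mM/L\le\eta$.

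From now on, fix the backgrounds. Masses in disjoint pieces are independent, and resampling preserves expectations. By induction, every item whose string is a substring of $T$ has expected mass $w(u)$. Hence $\mathbf E\hat Q(T,v)$ is the probability of the runs in $\mathcal G$ with output $T$ and answer $v$. This proves $\mathbf E\hat Q\le Q$. It also shows that the bias, summed over $T$ and $v$ and averaged over backgrounds, is at most $\eta$.

**An ideal process.** Let $Z_{A,t}$ be the total weight of cell $(A,t)$. It does not depend on $T$, and $\sum_tZ_{A,t}\le L$. For the analysis, modify the algorithm so that it leaves a cell unchanged, without resampling, whenever $\tilde Z>KZ_{A,t}$. Expected masses are the same as before. By Markov's inequality and a union bound, the two processes can be coupled to agree with probability at least $1-\eta$, for every $T$. We analyze the modified one.

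For a single slot, put $\kappa_{A,t}=1/N$ if $|t|\le1$ and $\kappa_{A,t}=0$ otherwise. For other pieces, put $\kappa_{A,t}=KZ_{A,t}/N$. In both cases
$$\sum_t\kappa_{A,t}\le KL/N.\tag{2}$$
Write $\kappa(u)$ for the value at the cell of $u$.

**Second moments.** We claim that for items $u,u'$ of a proper piece $A$,
$$\mathbf E[\mu_A(u)\mu_A(u')]\le w(u)w(u')\sum_{\mathcal A}\prod_{B\in\mathcal A}\frac{\kappa(u_B)}{w(u_B)}.\tag{3}$$
Here $\mathcal A$ ranges over all families, possibly empty, of disjoint pieces $B\subseteq A$ with $u_B=u'_B$. We also claim the same bound for $\tilde\mu_A$, for any merged piece, with the family $\{A\}$ omitted.

For a single slot, the left side is at most $w(u)w(u')+\mathbf 1_{u=u'}w(u)/N$, which is (3). A merge multiplies the bounds for the two halves, by independence. This produces every family except $\{A\}$. Finally, whether or not a cell is resampled,
$$\mathbf E[\mu_A(u)\mu_A(u')\mid\tilde\mu_A]\le\tilde\mu_A(u)\tilde\mu_A(u')+\mathbf 1_{u=u'}\,\kappa(u)\,\tilde\mu_A(u).$$
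The expectation of the last term is bounded by the contribution of $\{A\}$. This proves the claim.

**Averaging over the output.** Let $V_T=\sum_v\mathrm{Var}\,\hat Q(T,v)$, and let $\mathcal G_T$ be the set of items of the whole interval with string $T$. The empty family in (3) cancels the squared means, and the other terms are nonnegative. So
$$V_T\le\sum_{\mathcal A\ne\emptyset}\ \sum_{u\in\mathcal G_T}w(u)\prod_{B\in\mathcal A}\kappa(u_B)\sum_{\substack{u'\in\mathcal G_T\\u'_B=u_B\ \forall B\in\mathcal A}}\frac{w(u')}{\prod_{B\in\mathcal A}w(u_B)},\tag{4}$$
where $\mathcal A$ consists of disjoint proper pieces.

Fix $\mathcal A=\{A_1,\dots,A_k\}$ with complement $R$. For strings $\mathbf t=(t_1,\dots,t_k)$, let $F_{\mathcal A}(T,\mathbf t)$ be the probability, over random seeds $x$ on $R$, that some member of $\mathrm{List}_R(x)$ spells $T$ when each $t_i$ is put in the place of $A_i$. For fixed $\mathbf t$, each member spells just one string. Condition (b) therefore gives
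$$\sum_TF_{\mathcal A}(T,\mathbf t)\le M^k.\tag{5}$$

In the innermost sum of (4), $u'$ is determined by its seeds on $R$, and its term is the probability of those seeds. That sum is thus at most $F_{\mathcal A}(T,\mathbf t)$, where $t_i$ is the string of $u_{A_i}$. The items $u\in\mathcal G_T$ with a given $\mathbf t$ have total weight at most $Q(T)$. Hence, for $Q(T)>0$,
$$\frac{V_T}{Q(T)}\le\sum_{\mathcal A\ne\emptyset}\sum_{\mathbf t}F_{\mathcal A}(T,\mathbf t)\prod_i\kappa_{A_i,t_i}.$$
Sum over $T$ using (5), and then over $\mathbf t$ using (2):
$$\sum_T\frac{V_T}{Q(T)}\le\sum_{\mathcal A\ne\emptyset}\Big(\frac{KLM}N\Big)^{|\mathcal A|}\le\Big(1+\frac{KLM}N\Big)^{2m}-1\le\eta^2.$$
If $Q(T)=0$, all estimates vanish. By the Cauchy–Schwarz inequality,
$$\sum_T\mathbf E\max_v|\hat Q(T,v)-\mathbf E\hat Q(T,v)|\le\sum_T\sqrt{V_T}\le\eta.$$
The bias adds $\eta$. Passing back to the actual algorithm adds at most $\eta Q(T)$ to each term of (1). ∎

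## 5. COMPUTING WRAPPERS AND TRANSFORMATION PROBABILITIES

We now build a separable simulator for $h$ rounds of the change model. Let $n=|S|$.

### 5.1 Distributing the Randomness

Every tag holds a *range*, which is a half-open real interval. Its *position* is the left end of its range. The tags of $S$ start with the ranges $[0,1),\dots,[2n-1,2n)$.

When a new tag is placed directly after a tag $t$, the range of $t$ is halved. The tag $t$ keeps the left half and the new tag takes the right half. Ranges thus remain disjoint and in tag order, and positions never change and are never reused. The *range of a gap* is the range of the tag before it.

Every dyadic position has an independent table of uniform numbers from $[0,1]$. The table has separate entries for each round, each attempt to insert within a round, and each use listed below.

- A node reads its fate in the deletion phase, and its decisions to stop inserting, from the table at its opening tag.
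- To insert a child, a node $u$ places two *markers* in succession. For each marker, every gap of $u$ reads a priority from the table of the tag before it, and the least priority wins. The first marker counts as a tag and divides its gap into two gaps of $u$.
- The markers become the tags of the new node. Its label is read from the table at its opening tag.

With $k$ children there are $(k+1)(k+2)$ equally likely placements of the markers, and each run arises from exactly two. So this process has the law of Section 3. Within a phase, different nodes work on disjoint gaps and can be processed in any order.

LEMMA 5.1. *There is $D=O(h+\log(2n/\eta))$ such that, with probability at least $1-\eta$, no range becomes shorter than $2^{-D}$. The constant depends only on a lower bound on $p$.*

PROOF. Say that a range of length $2^{-j}$ has depth $j$. Choose $\chi>1$ with $q\chi^2<1$, and let $\Phi_r$ be the sum of $\chi^{\mathrm{depth}}$ over all tags after round $r$.

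If a node makes $G$ insertions, the range of each of its gaps is cut into at most $1+2G$ ranges, each deeper by at most $2G$. Since $\Pr[G=j]=pq^j$, the constant $C=\mathbf E[(1+2G)\chi^{2G}]$ is finite, and $\mathbf E\Phi_r\le2nC^r$. Depth $D$ is therefore exceeded with probability at most $2nhC^h\chi^{-D}$. ∎

The slots are the $m=2n2^D$ multiples of $2^{-D}$ in $[0,2n)$. We regard pieces as half-open real intervals. First divide $[0,2n)$ according to $S$:

- a tree divides into its opening tag and the remainder;
- such a remainder, unless it is a single tag, divides into a forest and the closing tag;
- a forest of several trees divides into its first tree and the others.

Then halve every unit interval $D$ times.

### 5.2 Frontiers and Records

Fix a proper piece $A$. A node is *split* by $A$ if exactly one of its tags has its position in $A$. By construction, at most one node of $S$ is split. The *apex* of $A$ is the lowest node that opens before $A$ and closes after $A$, if there is one. The split nodes and the apex form the *frontier*. If the root is split, there is no apex.

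LEMMA 5.2. *If $u$ is not on the frontier of $A$, then the positions of its tags and the ranges of its gaps lie all inside $A$ or all outside $A$.*

PROOF. The ranges of its gaps lie between its two tags. This settles the cases in which both tags are inside, both before or both after $A$. Otherwise $u$ is a proper ancestor of the apex. Each gap of $u$ then follows either a tag before the opening tag of the apex, or a tag at or after its closing tag. In both cases the range misses $A$. ∎

Every range is inside $A$, disjoint from $A$, or strictly contains $A$. In the last case we call it *wide*. At most one range is wide at any time. The possible wide ranges form a fixed chain of dyadic intervals, which can only be halved in order, each at most once.

The *record* of $A$ contains the following for each round, with nodes listed in the order of their opening tags.

1. For each non-root node split at the start of the round, a bit saying whether it is deleted.
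2. For each node on the frontier at the start of the insertion phase, a list with one entry per marker that it places. The entry says whether the preceding tag is before, inside or after $A$, and is *flagged* if the range being halved is wide.

By Lemma 5.2, every halving of a wide range appears in the record. Within a round, they are all made by one node. Counting flags therefore identifies exactly which range a flagged entry halves.

LEMMA 5.3. *Let $R$ be (a) a proper piece $A_1$, with $k=1$, or (b) the complement of disjoint proper pieces $A_1,\dots,A_k$. The positions, types and labels of the final tags in $R$ are determined by the tables in $R$ and the records of $A_1,\dots,A_k$.*

PROOF. In case (a), the *stretches* are the two intervals before and after $A_1$, and a node is *hidden* if neither of its tags is in $A_1$. In case (b), the stretches are the $A_j$, and a node is hidden if both its tags are in the same $A_j$. All other nodes are *visible*.

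The *view* is the tag string of the visible nodes. A tag in $R$ is annotated with its range, and with its label if it has one. Any other tag is annotated only with its stretch. The initial view is determined by $S$. We show how to update it, using three observations.

*First, the view identifies each frontier and its order.* In case (b), all frontier nodes are visible. In case (a), only the apex is hidden. It comes first, and whether it exists depends only on $A_1$.

*Second, if a visible node $u$, or the apex in case (a), has any gaps following tags in $R$, the view identifies all of them.* They are the gaps whose lowest enclosing visible node is $u$ or, for that apex, does not exist. Indeed, a hidden node that encloses a gap following a tag in $R$ can occur only in case (a). It then encloses all such gaps and all visible nodes.

*Third, if such a node places a marker in a known stretch, the marker's place in the view is determined.* The visible tags in a stretch contain no matched pair, so they consist of closing tags followed by opening tags. The places among them, including the two ends, have distinct lowest enclosing visible nodes, where "none" counts as a value.

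Now consider a deletion phase. A visible non-root node with its opening tag in $R$ has a known label and reads a known table. Any other visible non-root node is split by some $A_j$, and the record says whether it survives.

Next consider an insertion phase, and classify nodes at its start. All markers of a node land in the ranges that its gaps had at that time. By Lemma 5.2, a hidden node that is on no frontier inserts only hidden nodes. A visible node that is on no frontier has its tags and the ranges of all its gaps in $R$, so we can replay its insertions from the known tables.

It remains to replay a node $u$ that is on some frontier. The records give its number of markers. They also say whether the tag $t$ preceding a marker is in $R$ or, if not, in which stretch. In case (b) this uses Lemma 5.2: $u$ has no gap in $A_j$ unless it is on the frontier of $A_j$. There are three possibilities.

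- If $t\in R$, its gap has the least priority among the gaps of $u$ that follow tags in $R$. We find $t$ and halve its range.
- If $t$ is in a stretch and the corresponding entry is flagged, we know the range being halved. Hence we know the range of the marker.
- Otherwise the range of $t$ lies within its stretch, and so does the marker.

In each case we can add the marker to the view with its annotation. After both markers, we erase the new node if it is hidden. If its opening tag is in $R$, we read its label from the table there. This updates the view, and the final view contains every tag in $R$. ∎

### 5.3 Records Are Short

Let $s_r$ be the number of non-root nodes split by $A$ after round $r$, so $s_0\le1$. Let $g_r$ be the number of insertions listed in the record for round $r$. The *load* of $A$ is
$$X=\sum_{r=1}^h(s_{r-1}+g_r).$$
Including terminators for lists and rounds, the record is a word of length at most $2X+2h$ over ten symbols.

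LEMMA 5.4. *There is $\gamma>0$ such that $\mathbf E\,e^{\gamma X}\le e\,4^h$ for every page and every proper piece. It can be chosen to depend only on $h$ and a lower bound on $p$. For a moderate model, it can be chosen to depend only on $\theta$.*

PROOF. Give each label a weight $\sigma(l)\ge0$. Let $\Psi_r$ be the total weight of the non-root split nodes after round $r$. For small $\gamma,\lambda\ge0$, define
$$\alpha=\frac{e^\gamma}2\Big(1+\sum_lp_{ins}(l)e^{\lambda\sigma(l)}\Big),\qquad\varphi=\frac p{1-q\alpha},\qquad\varphi_*=\frac p{1-qe^{\gamma+\lambda\max\sigma}},$$
$$\psi_l=e^\gamma\Big(p_{del}(l)+(1-p_{del}(l))\,\varphi\sum_{l'}p_{sub}(l,l')e^{\lambda\sigma(l')}\Big).$$
Note that $1\le\varphi\le\varphi_*$.

By Lemma 5.2, only frontier nodes create split nodes. Suppose that such a node has no wide gap, and currently has $i$ gaps inside $A$ and $j$ outside. Its next insertion is split with probability
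$$\frac{2ij}{(i+j)(i+j+1)}\le\frac12.$$
Each of its insertions therefore multiplies $e^{\gamma g_r+\lambda\Psi_r}$ by a factor of conditional expectation at most $\alpha$. Its geometric number of insertions contributes at most $\varphi$ in all. At most one node has a wide gap, and it contributes at most $\varphi_*$.

Given the deletion phase, these contributions are independent. The frontier consists of the surviving non-root split nodes and at most one further node. Averaging over the deletion phase gives
$$\mathbf E\big[e^{\gamma(s_{r-1}+g_r)+\lambda\Psi_r}\mid\text{rounds before }r\big]\le\varphi_*^2\prod_u\psi_{\mathrm{label}(u)},\tag{6}$$
where $u$ ranges over the non-root nodes split after round $r-1$.

*Any model.* Take $\sigma\equiv1$, so that $\psi_l\le e^{\gamma+\lambda}\varphi_*$. Set $\lambda_h=0$ and
$$\lambda_{r-1}=\gamma+\lambda_r+\ln\varphi_*(\gamma,\lambda_r).$$
All these numbers tend to zero with $\gamma$. Choose $\gamma>0$ so that $\lambda_0\le1$ and every $\varphi_*(\gamma,\lambda_r)\le2$. The same choice works for all larger $p$. Applying (6) with $\lambda=\lambda_r$ for $r=h,\dots,1$ gives $\mathbf E e^{\gamma X}\le4^he^{\lambda_0s_0}\le e\,4^h$.

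*Moderate models.* Take $\sigma=\tau+\zeta$, where $\zeta=(1-\rho/2)/(1+q/(2p))>0$. At $\gamma=\lambda=0$ we have $\psi_l=1$ and
$$\begin{aligned}\frac{\partial\psi_l}{\partial\lambda}&=(1-p_{del}(l))\Big(\frac\rho2+\frac{q\zeta}{2p}+\zeta+\sum_{l'}p_{sub}(l,l')\tau(l')\Big)\\&=(1-p_{del}(l))\Big(1+\sum_{l'}p_{sub}(l,l')\tau(l')\Big)=\tau(l)<\sigma(l).\end{aligned}$$
So for $\gamma=0$ and some small $\lambda>0$, we have $\psi_l<e^{\lambda\sigma(l)}$ for all $l$, together with $\varphi_*<2$ and $\lambda\max\sigma\le1$. By continuity, these inequalities persist for some $\gamma>0$. The right side of (6) is then at most $4e^{\lambda\Psi_{r-1}}$, and iteration gives the claim. ∎

### 5.4 Proof of Theorems 1 and 2

Let $b=\lceil\gamma^{-1}\ln(2em4^h/\eta)\rceil$. Run the process of Section 5.1 using only the first $B$ bits of each table entry. Abort as soon as one of the following happens:

1. a range becomes shorter than $2^{-D}$;
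2. the load of a proper piece exceeds $b$;
3. the first $B$ bits do not decide a comparison between two entries, or between an entry and a probability threshold of $\theta$.

The first two events have probability at most $\eta$ each, by Lemmas 5.1 and 5.4. Every node is split by the single-slot piece containing its opening tag. So before an abort, it makes at most $b$ insertions per round, and only $O(hb)$ entries per table are needed. A union bound shows that $B=O(\log(2mhb|\Sigma|/\eta))$ makes the third probability at most $\eta$.

The truncated tables are the seeds. Each slot writes the final tag at its position, or a blank. By Lemma 5.3, this simulator is $M$-separable with
$$M=\max\{11^{2b+2h},\ |\Sigma|+3\}.$$
Both $D$ and $b$ are $O(h+\log(2n/\eta))$. Algorithm 1 therefore takes expected time $(2^hn/\eta)^c\,\mathrm{poly}(\langle\theta\rangle,|T|)$, with $c$ as in (i) or (ii).

Aborting only removes probability. Thus $Q(T,v)\le P(T,v)$, and the total deficit is at most $3\eta$. Let $\Delta_T=\max_v|\hat Q(T,v)-P(T,v)|$. Then (1) gives
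$$\sum_T\mathbf E\min\{P(T),\Delta_T\}\le6\eta.\tag{7}$$

For Theorem 2, let the simulator report a constant answer, and take $\hat P=\hat Q$ with $\eta=\varepsilon\delta/6$. The bound on $\mathbf E\hat P$ follows from Theorem 3. By (7), $\sum_TP(T)\Pr[\Delta_T>\varepsilon P(T)]\le\delta$.

For Theorem 1, let the simulator report the answer for the target $d$, and take $\eta=\varepsilon/12$. The wrapper returns an answer that maximizes $\hat Q(T,v)$. On page $T$, it falls short of $\max_vP(T,v)$ by at most $\min\{P(T),2\Delta_T\}$. By (7), its total expected loss is at most $\varepsilon$.

It remains to remove the factor $2^h$ from the running time. In case (i), it is absorbed into $c$. In case (ii), let $t=\lceil2\max\tau\rceil+1$. By Markov's inequality, a node with any label survives $t$ rounds with probability at most $1/2$. If $h\ge t\lceil\log_2(1/\varepsilon)\rceil$, the constant answer $\bot$ therefore has robustness at least $1-\varepsilon$. For smaller $h$, we have $2^h\le(2/\varepsilon)^t$. ∎

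## 6. MODEL LEARNER

The estimator of Theorem 2 is guaranteed to be accurate only for the model that generated the page. This suffices for learning, because no other model is overestimated in expectation. Let $\mathsf H(P,P')=1-\sum_T\sqrt{P(T)P'(T)}$ denote squared Hellinger distance.

THEOREM 4. *Fix $\Sigma$, $h_0$ and $p_0>0$. Let $S_1,\dots,S_J$ be fixed pages of size at most $n$, with known horizons $h_j\le h_0$. Let $T_j\sim\mathbf P^{h_j}_{\theta^*}(\cdot\mid S_j)$ be independent, where $\theta^*$ is unknown and has $p_{stop}\ge p_0$. In expected time polynomial in $n$, the archive size and $1/\delta$, one can find $\hat\theta$ such that, with probability at least $1-\delta$,*
$$\frac1J\sum_j\mathsf H\big(\mathbf P^{h_j}_{\hat\theta}(\cdot\mid S_j),\ \mathbf P^{h_j}_{\theta^*}(\cdot\mid S_j)\big)=O\Big(\frac{\log(2nJ/\delta)}J\Big).$$

PROOF. Write $P_{\theta,j}=\mathbf P^{h_j}_\theta(\cdot\mid S_j)$. Let $\Theta$ consist of the models with $p_{stop}\ge p_0/2$ whose parameters are multiples of $1/\lceil CnJ/\delta\rceil$, for a large constant $C$. This set has polynomial size.

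Let $\theta'\in\Theta$ be nearest to $\theta^*$. Generating one $T_j$ takes $O(n)$ random choices in expectation. Coupling these choices one at a time shows that the total variation distances between $P_{\theta',j}$ and $P_{\theta^*,j}$ sum to at most $\delta/3$. At this cost in probability, we may assume that $\theta'$ generated the archive.

For each $\theta\in\Theta$, apply Theorem 2 independently to every pair, with accuracy $1/(2J)$ and failure probability $\delta/(3J)$. Let $\hat\ell(\theta)$ be the product of the estimates, and return a maximizer $\hat\theta$. Put $\ell=\prod_jP_{\theta',j}(T_j)$. With probability at least $1-\delta/3$, we have $\hat\ell(\theta')\ge\ell/2$.

Let $D_\theta=\sum_j\mathsf H(P_{\theta,j},P_{\theta',j})$. Jensen's inequality and the one-sided bound of Theorem 2 give
$$\mathbf E\sqrt{\hat\ell(\theta)/\ell}\le\prod_j\sum_T\sqrt{P_{\theta,j}(T)P_{\theta',j}(T)}\le e^{-D_\theta}.$$
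Hence $\Pr[\hat\ell(\theta)\ge\ell/2]\le\sqrt2e^{-D_\theta}$. By a union bound, $D_{\hat\theta}\le\ln(5|\Theta|/\delta)$ except with a further probability $\delta/3$. The theorem follows because $\sqrt{\mathsf H}$ is a metric and $\mathsf H$ is at most total variation distance. ∎

The guarantee concerns the predicted distribution of pages. It does not assert that the parameters are identifiable.

## 7. HARDNESS ON WORST-CASE PAGES

Theorems 1 and 2 hold for every $S$ but average over $T$. We now show that the averaging cannot be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

THEOREM 5. *There is a fixed alphabet for which the following problems are NP-hard under Turing reductions, with $h=3$, $p_{stop}=1/2$, and the other parameters given in binary as part of the input:*

*(i) for any fixed $k\ge1$, approximating $P(T)$ within a factor $2^{n^k}$, where $n=|S|+|T|$;*

*(ii) given $T$ with $P(T)>0$, finding an answer whose conditional probability given $T$ is within $1/4$ of the largest.*

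PROOF. We reduce from maximum independent set in planar graphs of maximum degree three, which is NP-hard [7]. Such a graph has a two-page book embedding computable in polynomial time [2]. That is, its vertices can be numbered $1,\dots,N$, and its edge set $E$ divided into *upper* and *lower* edges, so that no two edges of one kind cross. Orient upper edges from left to right and lower edges from right to left. Let $o_i$ be the out-degree of $i$, and let $\alpha$ be the size of a maximum independent set.

**The model.** Let $z\le1/2$ be a small number, chosen below. There are *anchor* labels $a_1,\dots,a_4,b_1,b_2,b_3$ of cost 10, and four versions of an anchor label $b_4$, of costs 9, 11, 13 and 15. Relabeling is deterministic. The thirteen labels marked $*$ each have insertion probability $(1-z^2)/13$.

| Label | $p_{del}$ | Next label | $p_{ins}$ |
|---|---|---|---|
| separator $\#$ | $0$ | itself | $0$ |
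| anchor of cost $j$ | $z^j$ | itself | $*$ |
| $\mathsf U_1$ | $z^2$ | $\mathsf U_2$ | $0$ |
| $\mathsf L_1$ | $0$ | $\mathsf L_2$ | $*$ |
| $\mathsf L_2$ | $1$ | itself | $z^2$ |
| $\mathsf G_1$ | $0$ | $\mathsf G_2$ | $*$ |
| $\mathsf B_1,\mathsf B_2,\mathsf G_2$ | $0$ | $\mathsf B_2,\mathsf B_3,\mathsf G_3$, respectively | $0$ |
| $\mathsf U_2,\mathsf B_3,\mathsf G_3$ | $1$ | itself | $0$ |

**The pages.** Each upper edge becomes a node of $S$ labeled $\mathsf U_1$. Each lower edge becomes a node of $T$ labeled $\mathsf L_2$. We call these nodes *wires*. A wire opens at the left endpoint of its edge and closes at the right endpoint.

Let $C_i$ and $O_i$ be the closing and opening tags of upper wires at vertex $i$, in nested order. Define $C_i'$ and $O_i'$ likewise for lower wires. Below their roots, $S=S_1\cdots S_N$ and $T=T_1\cdots T_N$, where
$$\begin{aligned}S_i&=a_1\,C_i\,a_2\ \mathsf B_1(a_3\,a_4)\quad b_1\,O_i\,b_2\ \mathsf B_1(b_3\,b_4)\quad\#,\\T_i&=\mathsf G_3(b_1\,b_2)\ b_3\,C_i'\,b_4\quad\mathsf G_3(a_1\,a_2)\ a_3\,O_i'\,a_4\quad\#.\end{aligned}$$
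Anchors and separators are leaves. Vertex $i$ uses the version of $b_4$ with cost $9+2o_i$. Each vertex has an $a$-block and a $b$-block. Every wire has one tag in the $b$-block of its tail and one in the $a$-block of its head.

Consider a three-round history from $S$ to $T$. Its *cost* is the total cost of the deleted anchors of $S$, plus a charge of 2 for each upper wire deleted in round 1 and for each lower wire inserted in round 3.

For a vertex set $I$, call an edge *free* if its tail is in $I$ and its head is not. Let $e(I)$ be the number of edges inside $I$. There are $\sum_{i\in I}o_i-e(I)$ free edges. Define
$$\begin{aligned}c(I)&=\sum_{i\in I}(39+2o_i)+40(N-|I|)+2\cdot|\{\text{edges that are not free}\}|\\&=40N+2|E|-|I|+2e(I).\end{aligned}$$
Since $|I|-e(I)\le\alpha$, the minimum is $c^*=40N+2|E|-\alpha$. It is attained exactly at the maximum independent sets.

**Every history costs at least $c^*$.** Edits preserve order and ancestry among surviving nodes. Separators are neither created nor deleted, so a surviving anchor stays at its own vertex. The two blocks occur in opposite orders in $S_i$ and $T_i$, so anchors from at most one block survive.

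Suppose that all four anchors of a block survive. We claim that every wire with a tag in that block is charged. The block's $\mathsf G_3$ node must have been inserted in round 1. It encloses the first two anchors and no separator. An upper wire with a tag in the block encloses exactly one of those anchors, and some separator. These two nodes cannot coexist in a tree, so the wire was deleted in round 1. Similarly, the block's $\mathsf B$ node is present after round 2 and encloses the last two anchors. A lower wire with a tag in the block must therefore have been inserted in round 3.

Let $I$ be the set of vertices whose whole $a$-block survives. Call a vertex *bad* if neither whole block survives. A bad vertex loses at least five anchors, at cost at least 49, against the 40 counted in $c(I)$. It avoids at most three wire charges, saving at most 6. So the history costs at least $c(I)$ plus 3 for each bad vertex. In particular, a history of cost $c^*$ has no bad vertex, and its set $I$ is a maximum independent set.

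**A history of cost $c^*$ exists.** Take a maximum independent set $I$ and merge the two tag strings, identifying roots and separators. For $i\in I$, write the $b$-block of $T_i$, then
$$\mathsf G(a_1\,C_i\,a_2)\ \mathsf B(a_3\,O_i'\,a_4)$$
with the $a$-anchors identified, and then the $b$-block of $S_i$. For $i\notin I$, write the $a$-block of $S_i$, then
$$\mathsf G(b_1\,O_i\,b_2)\ \mathsf B(b_3\,C_i'\,b_4)$$
with the $b$-anchors identified, and then the $a$-block of $T_i$.

Only three kinds of pairs cross in this string: an upper and a lower wire, a non-free upper wire and a $\mathsf G$ node, and a non-free lower wire and a $\mathsf B$ node. No crossing pair coexists under the following schedule.

| Round | Delete | Then insert |
|---|---|---|
| 1 | unmatched anchors of $S$, non-free upper wires | $\mathsf G$ nodes |
| 2 | free upper wires | free lower wires, labeled $\mathsf L_1$ |
| 3 | $\mathsf B$ nodes | unmatched anchors of $T$, non-free lower wires |

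Each insertion phase can be carried out by the model: every surviving node inserts, bottom-up, the new nodes whose nearest surviving ancestor it is. The history makes $O(n)$ random choices. The charged ones contribute $z^{c^*}$, and each of the others has probability $\Omega(n^{-2})$. Hence
$$P(T)\ge n^{-O(n)}z^{c^*}.\tag{8}$$

**Expensive histories are unlikely.** The nodes of $S$ have independent fates, and an anchor of cost $j$ is deleted with probability at most $3z^j$. Draw the labels inserted in round 3 from an independent sequence. A history ending in $T$ uses at most $n$ of them, and at least $t$ of the first $n$ equal $\mathsf L_2$ with probability at most $2^nz^{2t}$. Summing over the set of charged nodes of $S$ and over $t$,
$$\Pr[\text{page }T\text{ and cost}\ge c]\le2^n3^n(n+1)2^nz^c\le24^nz^c.\tag{9}$$

**The reductions.** Take $z=2^{-Cn^{k+2}}$ for a large constant $C$. By (8) and (9), an approximation of $P(T)$ within a factor $2^{n^k}$ determines $c^*$, and hence $\alpha$. This proves (i).

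For (ii), let the target be the anchor $a_1$ at a vertex $i$. Only two answers are possible, so an acceptable answer has conditional probability at least $1/4$. By (8) and (9), the histories of cost above $c^*$ have conditional probability below $1/4$. The answer is thus correct for some history of cost $c^*$.

If the answer is a node, some maximum independent set contains $i$. We select $i$ and remove it with its neighbors. If the answer is $\bot$, some maximum independent set avoids $i$, and we remove $i$. Repeating this finds a maximum independent set. ∎

## 8. RELATED WORK

The change model and the probabilistic notion of robustness are due to Dalvi, Bohannon and Sha [4]. An earlier stochastic tree-edit model appears in [3]. The closest result to ours is that of Parameswaran et al. [13], who construct optimal wrappers in an adversarial and a probabilistic setting. We follow them in treating a wrapper as an arbitrary procedure that locates a distinguished node. Their probabilistic algorithm concerns one application of the change model, and we know of no earlier polynomial-time guarantee for the iterated model. Furche et al. [5] study the induction of robust XPaths, which is complementary: an XPath is much cheaper to store and run than our wrapper.

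The merge and resample steps of Algorithm 1 are those of divide-and-conquer sequential Monte Carlo, introduced by Lindsten et al. [11] and analyzed by Kuntz, Crucinio and Johansen [9]. That method starts from intermediate distributions whose weights can be evaluated. We obtain such distributions from simulation alone, and prove that polynomially many particles suffice.

The expansion (3) over families of shared subproblems follows the approximate counting algorithm of Meel and de Colnet for context-free grammars [12]; see also [1] for tree automata. In their setting, two partial solutions for a subproblem are interchangeable, and this bounds the number of overlapping pairs. Our items are not interchangeable, since their seeds affect the rest of the page. Condition (b) and the average over outputs in (5) take the place of that property. The task in Theorem 3 is a form of distributional inversion in the sense of Impagliazzo and Luby [8].

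Ganesh and Sy [6] exploit random edits to compute string edit distance quickly, assuming that the source string is random too. Our source page is arbitrary. The Hellinger argument in Section 6 is standard for maximum likelihood [14]; we observe that it tolerates our one-sided estimates. Lin et al. [10] used two-page embeddings to prove hardness of comparing nested arc structures, and Section 7 borrows that idea.

## 9. CONCLUSION

We have shown that near-optimal extraction remains possible in polynomial time when a page passes through many unobserved revisions. This holds for every fixed model at every fixed horizon, and uniformly over horizons for fixed moderate models. It holds although inference on worst-case pages, with the edit probabilities in the input, is NP-hard after three revisions.

Several questions remain. We do not know whether the threshold $\rho<2$ marks a real change in complexity, or whether the hardness persists for one fixed model. It would also be useful to lower the degree of the polynomial when edits are rare. Finally, Theorem 3 needs only a separable simulator, so it is natural to ask which richer models of page change have one.
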